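# Computing Mode Separation in Polynomial Time from Samples and a Score

Claude

*Autonomous unpublished manuscript*

## Abstract

The heat kernel of the Langevin diffusion attached to a density records which points are separated by barriers and how long those barriers take to cross. In high dimensions it is usually read through chosen features, and a barrier that the features miss goes undetected. We show that the kernel itself can be computed. Let $f$ be any mixture of smooth, strongly log-concave densities on $\mathbb R^d$ with weights at least $1/k$. At every lag $\tau$ beyond $\tilde O(kd/\epsilon^2)$, a particle algorithm estimates the kernel to $L^2$ error $O(\epsilon)$. It uses $O(k^3/\epsilon^2)$ samples, independently of the dimension, and polynomially many calls to an approximate score. The components may overlap arbitrarily, and their moments need not differ. Three readouts follow: (i) the slow eigenvalues of the generator; (ii) a label-free mutual information; and (iii) a same-mode test, which clusters every smooth log-concave mixture whose Bayes error is below an inverse polynomial. We also prove that barrier detection has superpolynomial cost with samples alone, and exponential cost with a score alone or with no bound on the number of components.

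## 1 Introduction

Tolkowsky, Meidler and Zuk [1] proposed measuring how strongly a density $f$ fragments into modes by running a diffusion with stationary law $f$. Their inputs are samples and a score function, both of which a trained generative model supplies. Their readouts, SSA and DA, come from the autocovariance matrix of this diffusion. As they note, both miss any slow mode that is uncorrelated with the coordinates. Diffusion maps have no such blind spot, but their guarantees require exponentially many samples. Can the barrier structure of a high-dimensional density be computed from samples and a score, without knowing where to look?

We answer this for log-concave mixtures by computing the heat kernel at long lags (Theorem 1). The method rests on a **freezing chain**. A point is specified to high precision by $\tilde O(d)$ binary digits, and we let the diffusion run while its digits are frozen one at a time. This chain rarely crosses a high barrier, so its probability of ending at $z$, suitably normalized, approximates the heat kernel at $z$ (Proposition 2). That probability is exponentially small, but it can be estimated. Conditioning on a digit preserves the log-concavity of each component, so the diffusion between digits contracts all but $k$ dimensions of the past (Proposition 1). The resulting algorithm steers a population of particles toward $z$ and counts which samples have surviving descendants.

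From the kernel we read off relaxation rates, mutual information and mode membership (Corollaries 1–4). Theorem 2 shows that the samples, the score and the bound on the number of components are each needed. Its first example has two components and a barrier that escapes SSA, DA and every method using only polynomially many samples. Our algorithm detects that barrier from a constant number of samples.

## 2 Related Work

**Prior estimators of the slow spectrum.** Diffusion maps [2, 3] approximate the generator by a graph on the samples. Kernel estimators of the Poincaré constant [4] and learned representations [5] work inside a function class, and their accuracy depends on how well it contains the slow eigenfunctions. The readouts of [1] use linear functions. For general Markov chains, estimating the convergence time is computationally hard [6]. We know of no earlier algorithm that computes the slow spectrum of a general log-concave mixture in time polynomial in the dimension.

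**Prior work on log-concave mixtures.** Polynomial-time clustering is known when the means are separated [7, 8]. A quadratic classifier exists when the first two moments differ enough [9]. Our guarantee depends on the Bayes error instead, which is possible because we have a score. The closest work in this access model is by Koehler, Lee and Vuong [10]. They use the gap after the $k$-th eigenvalue to show that Langevin dynamics started from data produces new samples. We use the same gap to compute the structure of the density.

**Origins of the tools.** Estimating a small probability digit by digit goes back to Jerrum, Valiant and Vazirani [11]. The particle system and its martingale are standard in sequential Monte Carlo [12]. The multimodal analysis of [13] requires a lower bound on the mixture weights at every level. Such a bound fails along our paths, and Proposition 1 replaces it. Inequality (8) is a form of the noncommutative union bound [14]. Our lower bounds adapt three known ideas: random perturbations of a Gaussian (see [15] for sharp learning bounds), a hidden component [16], and the birthday argument for testing expansion [17].

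## 3 Problem setup and the canonical diffusion

Throughout, $k,L,R\ge2$, and $c,C$ denote positive absolute constants.

**Definition 1 (The class).** The class $\mathcal M(d,k,L,R)$ consists of the mixtures $f=\sum_i\pi_if_i$ on $\mathbb R^d$ such that every $\pi_i\ge1/k$ and every $f_i=e^{-V_i}$ is a smooth probability density with
$$I\preceq\nabla^2V_i\preceq LI,\qquad \Big|\int xf_i\Big|\le R .$$

There are at most $k$ components. The lower bound on the Hessian fixes the units. We write $Z$ for the component label of a sample $X\sim f$. A *score oracle with error* $\varepsilon_{\rm sc}$ evaluates a Borel vector field $s$ satisfying $\int|s-\nabla\log f|^2f\le\varepsilon_{\rm sc}^2$. The algorithm knows $d,k,L,R$, and we count real arithmetic operations and random draws at unit cost.

We use the diffusion
$$dX_t=\nabla\log f(X_t)\,dt+\sqrt2\,dB_t .$$
The canonical diffusion of [1] is this process run at the constant speed $\operatorname{tr}\operatorname{Cov}(f)/(2d)$. Its Dirichlet form is $\mathcal E(\phi)=\int|\nabla\phi|^2f$. The associated operator has eigenvalues $0=\mu_1<\mu_2\le\cdots$ and orthonormal eigenfunctions $\psi_j\in L^2(f)$.

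**Definition 2 (Heat kernel and heat trace).**
$$K_\tau(x,z)=\sum_je^{-\mu_j\tau}\psi_j(x)\psi_j(z),\qquad\Theta(\tau)=\sum_je^{-\mu_j\tau}.$$

The kernel is the transition density relative to $f$. The trace counts the modes that are still distinct at lag $\tau$. The autocovariance of [1] is the projection of $K_\tau$ onto centered linear functions.

**Lemma 1 (At most $k$ slow modes).** *Let $\nu$ be a sum of at most $k$ positive multiples of densities $e^{-U}$ with $U$ smooth and $\nabla^2U\succeq I$. The Langevin generator of $\nu$ has discrete spectrum, $\mu_{k+1}\ge1$, and heat trace at most $k(1-e^{-\tau})^{-d}$. In particular, $\Theta(\tau)\le2k$ for $\tau\ge\log(3d)$.* (Proof: Appendix A.1.)

## 4 The freezing chain: a kernel that can be evaluated

**Soft digits.** Fix $\delta\in(0,1/4)$ and set $\beta=\delta/(d\sqrt L)$. Let $J$ be the least positive integer with $\beta2^{J-1}\ge R+\sqrt{d/\delta}$, and put
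$$M=dJ,\qquad w=\frac{\beta\delta}{d\log(M/\delta)} .$$
Consider the binary tree of depth $M$ whose root $o$ is the cube $[-\beta2^{J-1},\beta2^{J-1}]^d$. A node at depth $m<M$ is a box. We bisect it at the midpoint $t$ of coordinate $j=1+(m\bmod d)$, so the leaves are cubes of side $\beta$. Its upper and lower children $v'$ receive the functions
$$g_{v'}(x)=\frac1{1+e^{\mp(x_j-t)/w}} .$$
These two functions are log-concave and sum to one.

Let $G_v$ be the product of the functions $g$ along the path from $o$ to $v$, with $G_o=1$. Define
$$\nu_v=G_vf,\qquad p_v=\int\nu_v,\qquad f_v=\nu_v/p_v .$$
At each depth, $\sum_{|v|=m}\nu_v=f$. Lemma 1 applies to every $\nu_v$, however unbalanced its components are.

The *soft leaf* of a point $z$ is obtained by descending from the root, choosing child $v'$ with probability $g_{v'}(z)$. If $z\sim f$, its soft leaf $\ell$ has law $(p_\ell)$, and $z$ has conditional density $f_\ell$.

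Let $P_v$ be the transition operator of the Langevin diffusion of $f_v$. It runs for time $\tau$ when $v=o$ and for time $1$ otherwise.

**Definition 3 (Freezing chain).** Start at the root at position $x$. At node $v$, move by $P_v$. Then, unless $v$ is a leaf, pass to child $v'$ with probability $g_{v'}$ evaluated at the new position.

Let $q_v^\ell(x)$ be the probability of ending at leaf $\ell$, given position $x$ just after the move at $v$. If $v'$ is the child of $v$ leading to $\ell$, then
$$q_\ell^\ell=1,\qquad q_v^\ell=g_{v'}\,P_{v'}q_{v'}^\ell .\tag{1}$$
The *freezing kernel* is $Q(x,\ell)=P_oq_o^\ell(x)/p_\ell$.

**Proposition 1 (Second moments do not grow with depth).** *For every node $v$,*
$$H_v:=\sum_{\ell\text{ below }v}\frac1{p_\ell}\int(q_v^\ell)^2\,d\nu_v\le3k .$$
(Proof: Appendix B.1.)

**Proposition 2 (Freezing preserves the slow modes).** *Let $\tau\ge\log(3d)$, let $x,z\sim f$ be independent, and let $\ell$ be the soft leaf of $z$. Then*
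$$\mathbb E\big(Q(x,\ell)-K_\tau(x,z)\big)^2\le\frac{(M+2)\,\Theta(\tau)}{\tau}+96k^2\delta .$$
(Proof: Appendix B.3.)

## 5 Score oracles and the algorithm

In Algorithm 1, "move at $v$" means running Euler–Maruyama for the duration of $P_v$, with drift $s+\nabla\log G_v$ and steps of size at most $h$.

> **Algorithm 1: Heat kernel from a score oracle**
>
> **Input:** samples $x_1,\dots,x_n$, a target $z$, the oracle $s$, lag $\tau$, population size $N$, step size $h$.
>
> 1. Draw the soft leaf $\ell$ of $z$, with path $o=v_0,v_1,\dots,v_M=\ell$.
> 2. Create generation $0$. Each of $N$ particles independently picks a uniform tag $a\in\{1,\dots,n\}$, starts at $x_a$, and moves at $o$.
> 3. For $m=1,\dots,M$, create generation $m$. Each of $N$ particles independently picks a parent from generation $m-1$, with probability proportional to $g_{v_m}$ at the parent's position. It inherits the tag and position, and moves at $v_m$.
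> 4. Let $F_a$ be the fraction of generation $M$ with tag $a$.
>
> **Output:** $\hat K(x_a,z)=\min(k,\,nF_a)$ for $a=1,\dots,n$.

**Theorem 1 (Heat kernel in polynomial time).** *Let $f\in\mathcal M(d,k,L,R)$, $\epsilon\in(0,1/2)$, $\tau\ge\log(3d)$ and $n\ge Ck^3/\epsilon^2$. Put $\Lambda=\log(dkLR/\epsilon)$. There are choices of $\delta,N,h$ and a fixed polynomial $\mathsf P$ in $(d,L,n,\tau,\log R)$ with the following property.*

*Given independent samples $x_1,\dots,x_n,z\sim f$ and a score oracle with error at most $1/\mathsf P$, Algorithm 1 uses at most $\mathsf P$ operations and oracle calls, and for every $a$,*
$$\mathbb E\big(\hat K(x_a,z)-K_\tau(x_a,z)\big)^2\le\Delta:=\epsilon^2+C\,\frac{d\Lambda\,\Theta(\tau)}{\tau}.$$
*In particular, $\Delta\le2\epsilon^2$ whenever $\tau\ge2Ckd\Lambda/\epsilon^2$.* (Proof: Appendix C.)

No gap among the slow eigenvalues is assumed. A mode may be a ring, a spiral or any other shape built from overlapping components.

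## 6 Three readouts of the kernel

Corollaries 1–3 assume the setting of Theorem 1.

**Corollary 1 (Slow spectrum).** *Run Algorithm 1 with independent targets $z_1,\dots,z_n\sim f$. Let $\hat\lambda_1\ge\hat\lambda_2\ge\cdots$ be the singular values of the matrix $(\hat K(x_a,z_b)/n)_{a,b}$, padded with zeros. Then*
$$\mathbb E\sum_j\big(\hat\lambda_j-e^{-\mu_j\tau}\big)^2\le C\Delta .$$
(Proof: Appendix D.1.)

Taking $\tau$ of order $1/\mu_j$ estimates any nonzero rate $\mu_j\le c\epsilon^2/(kd\Lambda)$ to relative error $O(\epsilon)$, in time polynomial in $1/\mu_j$ and the other parameters.

The stationary mutual information $I(X_0;X_\tau)=\mathbb E[K_\tau\log K_\tau]$ measures mode separation without reference to labels or features.

**Corollary 2 (Label-free mutual information).** *If $\Delta\le1$, then*
$$\big|\mathbb E[\hat K\log\hat K]-I(X_0;X_\tau)\big|\le C\Delta^{1/4}.$$
(Proof: Appendix D.2.)

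Since $0\le\hat K\le k$, this expectation is estimated by averaging independent runs. When the density has well-separated modes, it agrees with the labelled mutual information that [1] uses as ground truth.

**Corollary 3 (Mode membership).** *Group the components into modes, and let $Y$ be the mode of $Z$. Suppose each conditional law of $X$ given $Y$ has Poincaré constant at most $\theta$, and the Bayes error of predicting $Y$ from $X$ is at most $\omega$. Put*
$$\Delta'=ke^{-\tau/\theta}+k\tau Ld\sqrt\omega .$$
*The rule "$x_a$ and $z$ share a mode if and only if $\hat K(x_a,z)\ge1/2$" errs with probability at most $C(\Delta+\Delta')$. If $\Delta'\le1$, then also $|I(X_0;X_\tau)-I(X;Y)|\le C\Delta'^{1/4}$.* (Proof: Appendix D.3.)

When the modes are the components themselves, $\theta=1$, and the strong convexity assumption can be removed.

**Corollary 4 (Clustering log-concave mixtures).** *Let $f=\sum_i\pi_ie^{-V_i}$ be a mixture of smooth densities with $\pi_i\ge1/k$, $0\preceq\nabla^2V_i\preceq LI$ and $\int|x|^2e^{-V_i}\le R^2$. There is a fixed polynomial $\mathsf P'$ in $(d,k,L,R,1/\epsilon)$ with the following property. If the Bayes error of $Z$ and the score error are at most $1/\mathsf P'$, then one can decide whether two samples share a component with error probability at most $\epsilon$. This takes $\operatorname{poly}(k/\epsilon)$ further samples and time $\mathsf P'$.* (Proof: Appendix D.4.)

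## 7 Lower bounds

The following bounds hold regardless of computing power. An algorithm must be correct with probability $2/3$ for every density in the class and, where it has an oracle, for every oracle with $\varepsilon_{\rm sc}^2\le e^{-d}$.

**Theorem 2 (Each ingredient is needed).** *For all sufficiently large $d$:*

1. **Samples alone.** *On $\mathcal M(d,2,3,2)$, distinguishing $\mu_2\ge1$ from $\mu_2\le\exp(-cd^{1/8})$ without a score requires $\exp(cd^{1/8})$ samples. The slow instances satisfy $\int x\psi_2f=0$, so their slow mode is also absent from the autocovariance.*
2. **Score alone.** *On $\mathcal M(d,2,2,Cd)$, distinguishing $\mu_2\ge1$ from $\mu_2\le e^{-d}$ without samples requires $c2^d$ oracle calls.*
3. **Many components.** *Let $Cd\le k\le d2^{d/2}$. On $\mathcal M(d,k,2,Cd)$, distinguishing $\mu_2\ge c/d^2$ from $\mu_2\le e^{-d}$ requires $c\sqrt{k/d}$ samples and oracle calls in total.*

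(Proof: Appendix E.)

Part 3 shows that polynomial dependence on $k$ is unavoidable. At $k=d2^{d/2}$, it rules out an efficient barrier detector for general smooth densities.

## 8 Discussion

For log-concave mixtures, samples and a score together determine the long-lag barrier structure in polynomial time. Neither input does so alone, and no choice of features is required.

**Scope and limitations.** The polynomials are large and unoptimized, and we report no experiments. The running time grows with $\tau$, so an exponentially small rate is only certified to be small. The guarantee is informative only at lags beyond roughly $d$ local relaxation times, because each digit costs one unit of diffusion time. The sample bound treats the score as given and excludes the data needed to train it.

**Future directions.** The main open question is whether lags of order $\log d$ can be reached in polynomial time. The dependence on $k$ also remains to be determined. Finally, the proof of Proposition 1 needs only a higher-order gap that survives conditioning, which suggests analogues for discrete models.

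## Appendix A: Canonical Diffusion

This appendix proves Lemma 1 and records three estimates. All exact diffusions in the paper have smooth drifts of at most linear growth, so they are well defined and nonexplosive.

### A.1 Proof of Lemma 1

We follow the contraction argument of [19]. Caffarelli's theorem [18] states that a probability density $e^{-U}$ with $\nabla^2U\succeq I$ is the image of the standard Gaussian under a $1$-Lipschitz map. Let $T_i$ be these maps for the components of $\nu$, and let $m_i$ be their masses.

The map $\phi\mapsto(\sqrt{m_i}\,\phi\circ T_i)_i$ embeds $L^2(\nu)$ isometrically into at most $k$ copies of Gaussian $L^2$. It does not increase Dirichlet energy. By the min–max principle, the eigenvalues of $\nu$ dominate those of $k$ copies of the Ornstein–Uhlenbeck operator. One copy has eigenvalues $n_1+\dots+n_d$ with integers $n_j\ge0$, and heat trace $(1-e^{-\tau})^{-d}$. All the claims follow. ∎

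### A.2 Three estimates

Lemma 1 for a single component gives the Poincaré inequality with constant $1$. Averaging over components,
$$\mathbb E\operatorname{Var}(\phi(X)\mid Z)\le\mathcal E(\phi).\tag{2}$$

Integration by parts gives $\int(\partial_jV_i)^2f_i=\int(\partial_j^2V_i)f_i\le L$ and
$$\int|\nabla V_i|^4f_i=\int\big(|\nabla V_i|^2\operatorname{tr}\nabla^2V_i+2\langle\nabla V_i,\nabla^2V_i\nabla V_i\rangle\big)f_i\le3L^2d^2 .$$
Since $\nabla^2\log f(X)=-\mathbb E[\nabla^2V_Z\mid X]+\operatorname{Cov}(\nabla V_Z\mid X)$, we obtain
$$\mathbb E|\nabla V_Z(X)|^4\le3L^2d^2,\qquad\int\|\nabla^2\log f\|_{\rm HS}^2f\le8L^2d^2.\tag{3}$$

Finally, set $\bar K(i,i')=\iint K_\tau(x,z)f_i(x)f_{i'}(z)\,dx\,dz$. Because $f_i\le kf$ and $K_\tau$ is a Markov kernel, $0\le\bar K\le k$. By (2), averaging one argument of $K_\tau$ over its component changes it in squared $L^2$ norm by at most $\sum_j\mu_je^{-2\mu_j\tau}\le\Theta(\tau)/\tau$. Hence, for independent labelled samples $(x,Z)$ and $(z,Z')$,
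$$\mathbb E\big(K_\tau(x,z)-\bar K(Z,Z')\big)^2\le4\Theta(\tau)/\tau.\tag{4}$$

## Appendix B: The Freezing Chain

This appendix proves Propositions 1 and 2. Each $P_v$ is a positive semidefinite, self-adjoint contraction on $L^2(\nu_v)$. For a child $v'$ of $v$, we have $\nu_{v'}=g_{v'}\nu_v$. Induction in (1) therefore gives
$$\sum_{\ell\text{ below }v}q_v^\ell=1,\qquad\int q_v^\ell\,d\nu_v=p_\ell.\tag{5}$$

### B.1 Proof of Proposition 1

For a vector $y$ indexed by the leaves below $v$, define
$$T_vy=\sum_\ell y_\ell\,q_v^\ell/\sqrt{p_\ell}\ \in L^2(\nu_v).$$
By Jensen's inequality and (5), $\int(T_vy)^2d\nu_v\le\sum_\ell y_\ell^2$. Thus $T_v$ is a contraction, and $H_v=\|T_v\|_{\rm HS}^2$.

Let $v\ne o$, and let $(e_j)$ be an orthonormal eigenbasis of $P_v$ in decreasing order of eigenvalue. By Lemma 1, all but the first $k$ eigenvalues are at most $e^{-1}$. Since $\|T_v^*e_j\|\le1$,
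$$\|P_vT_v\|_{\rm HS}^2\le\sum_{j\le k}\|T_v^*e_j\|^2+e^{-2}\sum_{j>k}\|T_v^*e_j\|^2\le k+e^{-2}H_v .$$
Now use (1) and $g_{v'}^2\nu_v\le\nu_{v'}$. For every internal node $v$,
$$H_v\le\sum_{v'\text{ child of }v}\|P_{v'}T_{v'}\|_{\rm HS}^2\le2k+e^{-2}\sum_{v'\text{ child of }v}H_{v'} .$$
Leaves have $H_\ell=1$, and $2k+6e^{-2}k\le3k$. Induction from the leaves completes the proof. ∎

### B.2 Soft leaves resolve functions of low energy

**Lemma 2.** *Let $X\sim f$ have soft leaf $\ell$. For every $\phi\in L^2(f)$ of finite energy,*
$$\mathbb E\operatorname{Var}(\phi(X)\mid\ell)\le2\mathcal E(\phi)+48k\delta\|\phi\|_{L^2(f)}^2 .$$

*Proof.* Normalize $\|\phi\|_{L^2(f)}=1$. Put $c_i=\int\phi f_i$, so that $|c_i|\le\sqrt k$. Let $\tilde\phi=\sum_i\pi_ic_if_i/f$. Then $\phi(X)-\tilde\phi(X)=\mathbb E[\phi(X)-c_Z\mid X]$, and (2) gives $\|\phi-\tilde\phi\|_{L^2(f)}^2\le\mathcal E(\phi)$.

Let $\bar f_i$ be the average of $f_i$ over the cubes of the grid $\beta\mathbb Z^d$. Averaging one coordinate at a time gives
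$$\|f_i-\bar f_i\|_1\le\beta\sum_j\|\partial_jf_i\|_1\le\beta d\sqrt L=\delta .$$
Set $\bar f=\sum_i\pi_i\bar f_i$ and $\bar\phi=\sum_i\pi_ic_i\bar f_i/\bar f$. The function $\bar\phi$ is constant on grid cubes, and
$$(\tilde\phi-\bar\phi)f=\sum_i\pi_i(c_i-\bar\phi)(f_i-\bar f_i).$$
Both $\tilde\phi$ and $\bar\phi$ are bounded by $\sqrt k$. Hence $\int|\tilde\phi-\bar\phi|f\le2\sqrt k\,\delta$ and $\int(\tilde\phi-\bar\phi)^2f\le4k\delta$.

Next, $X$ lies in the cube $\ell$ except with probability $5\delta$, by the following three bounds.

- Each coordinate of each component has variance at most $1$. By Chebyshev's inequality, $X$ leaves the root cube with probability at most $\delta$.
- Some coordinate lies within $\beta\delta/d$ of $\beta\mathbb Z$ with probability at most $2\delta$ under $\bar f$, and so at most $3\delta$ under $f$.
- Outside these events, each of the $M$ steps takes the wrong child with probability at most $e^{-\beta\delta/(dw)}=\delta/M$.

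Write $\bar\phi(\ell)$ for the value of $\bar\phi$ on $\ell$. We have shown that $\mathbb E(\tilde\phi(X)-\bar\phi(\ell))^2\le4k\delta+20k\delta$. The lemma follows by using $\bar\phi(\ell)$ as a predictor of $\phi(X)$. ∎

### B.3 Proof of Proposition 2

Fix an eigenfunction $\psi=\psi_j$ with eigenvalue $\mu$. Define $\phi_o=\psi$, and $\phi_{v'}=P_{v'}\phi_v$ for each child $v'$ of $v$. Applying (1) and self-adjointness down the path to $\ell$ gives
$$\int\psi(x)Q(x,\ell)f(x)\,dx=e^{-\mu\tau}\int\phi_\ell\,f_\ell .\tag{6}$$
We claim that
$$\mathbb E\Big(\int\phi_\ell f_\ell-\psi(z)\Big)^2\le(M+2)\mu+48k\delta.\tag{7}$$

For a self-adjoint operator $0\preceq A\preceq I$ and any vectors $\phi,\psi$,
$$\|A\phi-\psi\|^2\le\|\phi-\psi\|^2+\langle\psi,(I-A)\psi\rangle.\tag{8}$$
Indeed, in a spectral representation $A$ is multiplication by some $\alpha\in[0,1]$. Convexity gives $(\alpha\phi-\psi)^2\le\alpha(\phi-\psi)^2+(1-\alpha)\psi^2$.

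Let $D_m=\sum_{|v|=m}\|\phi_v-\psi\|_{L^2(\nu_v)}^2$, so that $D_0=0$. Since $1-e^{-t}\le t$,
$$\langle\psi,(I-P_{v'})\psi\rangle_{\nu_{v'}}\le\int|\nabla\psi|^2d\nu_{v'} .$$
Apply (8) at each node $v'$ of depth $m+1$ and sum. The measures of two siblings add to that of their parent, and those at one depth add to $f$. Hence $D_{m+1}\le D_m+\mu$, and $D_M\le M\mu$.

Now apply (8) at each leaf, with $A$ the expectation under $f_\ell$. This bounds the left side of (7) by $D_M+\mathbb E\operatorname{Var}(\psi(z)\mid\ell)$. Lemma 2 then proves (7).

Finally, expand in the variable $x$ using (6) and Parseval's identity:
$$\mathbb E(Q-K_\tau)^2\le\sum_je^{-2\mu_j\tau}\big((M+2)\mu_j+48k\delta\big).$$
The bounds $\mu e^{-\mu\tau}\le1/\tau$ and $\Theta(2\tau)\le2k$ finish the proof. ∎

## Appendix C: Proof of Theorem 1

We first analyze the algorithm with exact moves $P_v$. We then couple it to the implemented algorithm. Take
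$$\delta=c\epsilon^2/k^2,\qquad N=\lceil6kM^2n^2/\delta^4\rceil .$$
With this choice, $M\le Cd\Lambda$.

### C.1 Step 1: the particle martingale

Along the path to $\ell$, define
$$\bar g_m=g_{v_m}\frac{p_{v_{m-1}}}{p_{v_m}},\qquad u_m=q_{v_m}^\ell\frac{p_{v_m}}{p_\ell}.$$
Then $\bar g_mf_{v_{m-1}}=f_{v_m}$. By (1),
$$u_M=1,\qquad u_{m-1}=\bar g_mP_{v_m}u_m,\qquad Q(\cdot,\ell)=P_ou_0 .$$
Averaging over $\ell$ and using Proposition 1,
$$\mathbb E\int u_m^2f_{v_m}=\sum_{|v|=m}p_vH_v\le3k.\tag{9}$$

Let $\eta_m$ be the empirical measure of generation $m$. Define
$$W_0=1,\qquad W_m=W_{m-1}\,\eta_{m-1}(\bar g_m),\qquad\Gamma_m=W_m\eta_m .$$
These weights are used only in the analysis. Let $\mathcal F_m$ be generated by the samples, $\ell$, and the generations up to $m$. The weight $W_m$ is $\mathcal F_{m-1}$-measurable. For $m\ge1$,
$$\mathbb E[\Gamma_m(\phi)\mid\mathcal F_{m-1}]=\Gamma_{m-1}(\bar g_mP_{v_m}\phi),$$
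where $P_{v_m}$ leaves tags unchanged. The samples $x_a\sim f$ are independent of $\ell$. So for any nonnegative function $\phi$ of position, possibly depending on $\ell$,
$$\mathbb E[\Gamma_m(\phi)\mid\ell]=\int\phi f_{v_m}.\tag{10}$$
In particular, $\mathbb EW_m=1$ and $\mathbb E\,\Gamma_m(u_m^2)\le3k$.

For a function $\chi$ of the tag with values in $[0,1]$, the sequence $S_m=\Gamma_m(\chi u_m)$ is a martingale. Its endpoints are
$$S_{-1}=\frac1n\sum_a\chi(a)Q(x_a,\ell),\qquad S_M=W_M\eta_M(\chi).$$

### C.2 Step 2: accuracy with exact moves

Given $\mathcal F_{m-1}$, the particles of generation $m$ are independent and identically distributed. Therefore
$$\operatorname{Var}(S_m\mid\mathcal F_{m-1})\le\frac{W_m}N\,\mathbb E[\Gamma_m(u_m^2)\mid\mathcal F_{m-1}].$$
It follows that
$$\mathbb E\Big(\sum_{m=0}^M\mathbf 1\{W_m\le M/\delta\}(S_m-S_{m-1})\Big)^2\le\frac{6kM^2}{\delta N}\le\frac{\delta^3}{n^2}.$$
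By Markov's inequality, $\max_mW_m\le M/\delta$ except with probability $\delta$. Apply Chebyshev's inequality with $\chi=1$ and with $\chi$ the indicator of tag $a$. Except with probability $3\delta$,
$$|W_M-\bar Q|\le\delta,\qquad|W_M\,nF_a-Q(x_a,\ell)|\le\delta,\tag{11}$$
where $\bar Q=\frac1n\sum_bQ(x_b,\ell)$.

Given $\ell$, the terms of $\bar Q$ are independent with mean $1$, by (5). Thus (9) gives $\mathbb E(\bar Q-1)^2\le3k/n$. For $t\ge0$ and $W>0$, we have $|\min(k,t)-\min(k,Wt)|\le k|W-1|$. Combining these facts, the output $\hat K_0$ of the exact-move algorithm satisfies
$$\mathbb E\big(\hat K_0(x_a,z)-\min(k,Q(x_a,\ell))\big)^2\le C(k^3/n+k^2\delta).\tag{12}$$

### C.3 Step 3: the weights are not too small

By (11) and Chebyshev's inequality, $\Pr(W_M<1/2)\le3\delta+48k/n$. Put $w_*=\delta^2/(12kM^2)$. The martingale property and Cauchy–Schwarz give
$$\mathbb E[\mathbf 1\{W_m<w_*\}W_M]=\mathbb E[\mathbf 1\{W_m<w_*\}\Gamma_m(u_m)]\le\sqrt{3kw_*}=\frac{\delta}{2M}.$$
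So $\Pr(W_m<w_*,\ W_M\ge1/2)\le\delta/M$ for each $m\ge1$. Summing,
$$\Pr\big(\min_mW_m<w_*\big)\le4\delta+48k/n.\tag{13}$$

### C.4 Step 4: discretization and score error

Let $t_v(x)$ be the total variation distance between the exact and implemented moves at $v$, both started at $x$.

We use the standard Girsanov bound; see [20] for the localization that removes Novikov's condition. Consider a diffusion with drift $b$ and noise $\sqrt2\,dB_t$, and an Euler scheme with drift $\hat b$ and the same start. The relative entropy of the first with respect to the second is at most
$$\frac14\int\mathbb E|b(X_t)-\hat b(X_{t_-})|^2dt .$$
Here $X$ is the exact diffusion and $t_-$ is the preceding grid time.

Take $b=\nabla\log f_v$ and $X_0\sim f_v$. By stationarity and the spectral theorem,
$$\mathbb E|b(X_t)-b(X_{t_-})|^2\le2h\int\|\nabla^2\log f_v\|_{\rm HS}^2f_v .$$
Also $\hat b-b=s-\nabla\log f$ and $\|\nabla^2\log G_v\|_{\rm HS}\le M/(4w^2)$. Average over the nodes at depth $m$ with weights $p_v$. Pinsker's inequality, Jensen's inequality and (3) give
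$$\sum_{|v|=m}\int t_v\,d\nu_v\le\zeta:=C\sqrt{\tau\big(\varepsilon_{\rm sc}^2+h(L^2d^2+M^2/w^4)\big)}.$$

Couple the two algorithms using the same parent choices and a maximal coupling for each move, until they first disagree. Fix $m\ge1$. The probability that they first disagree in generation $m$ while $W_m\ge w_*$ is at most
$$\frac N{w_*}\,\mathbb E\,\Gamma_{m-1}(\bar g_mt_{v_m})=\frac N{w_*}\sum_{|v|=m}\int t_v\,d\nu_v\le\frac{N\zeta}{w_*},$$
where the equality uses (10). For $m=0$ the bound $N\zeta$ is immediate.

Choose $h$ and the permitted $\varepsilon_{\rm sc}$ so that $(M+1)N\zeta/w_*\le\delta$. Both are inverse polynomial in $(d,L,n,\tau,\log R)$, since $n$ dominates $k$ and $1/\epsilon$. The algorithm makes $O(N(\tau+M)/h)$ oracle calls, and its total cost is polynomial.

By (13), the two outputs agree except with probability $5\delta+48k/n$. Both lie in $[0,k]$, so (12) also holds for $\hat K$.

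### C.5 Step 5: conclusion

In $L^2$ norm,
$$\|\hat K-K_\tau\|\le\|\hat K-\min(k,Q)\|+\|Q-K_\tau\|+\|K_\tau-\min(k,K_\tau)\|.$$
The first term is bounded by (12), and the second by Proposition 2. The third is bounded by (4), because $\bar K\le k$. Hence
$$\mathbb E(\hat K-K_\tau)^2\le C\big(k^3/n+k^2\delta+M\Theta(\tau)/\tau\big).$$
The choices of $n$ and $\delta$ give the theorem. ∎

## Appendix D: Readouts

### D.1 Proof of Corollary 1

Mirsky's inequality [21] states that the $\ell^2$ distance between the ordered singular values of two matrices is at most their Hilbert–Schmidt distance. It extends to Hilbert–Schmidt operators by finite-rank approximation. We apply it three times.

Let $Z_a$ and $Z_b'$ be the labels of $x_a$ and $z_b$, with empirical frequencies $\hat\pi$ and $\hat\pi'$. By Theorem 1 and (4), the matrices $(\hat K(x_a,z_b)/n)$ and $(\bar K(Z_a,Z_b')/n)$ have expected squared distance at most $C\Delta$.

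The second matrix has the same nonzero singular values as $\big(\sqrt{\hat\pi_i}\,\bar K(i,i')\sqrt{\hat\pi'_{i'}}\big)$. Its distance from $\big(\sqrt{\pi_i}\,\bar K(i,i')\sqrt{\pi_{i'}}\big)$ is at most
$$k\big(|\sqrt{\hat\pi}-\sqrt\pi|+|\sqrt{\hat\pi'}-\sqrt\pi|\big).$$
Since $\mathbb E|\sqrt{\hat\pi}-\sqrt\pi|^2\le\sum_i\operatorname{Var}(\hat\pi_i)/\pi_i\le k/n$, the expected squared distance is at most $4k^3/n\le C\Delta$.

The last matrix has the singular values of the operator with kernel $\bar K$ on labelled samples. On the same space, the operator with kernel $K_\tau$ has nonzero singular values $e^{-\mu_j\tau}$. Their squared distance is at most $C\Delta$ by (4). ∎

### D.2 Proof of Corollary 2

The derivative of $t\log t$ is at most $1+\sqrt t+1/\sqrt t$ in absolute value. So for $S,T\ge0$,
$$|S\log S-T\log T|\le|S-T|\big(1+\sqrt{S+T}\big)+2|S-T|^{1/2}.$$
If $\mathbb ET=1$ and $\mathbb E(S-T)^2\le D\le9$, Cauchy–Schwarz gives
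$$\mathbb E|S\log S-T\log T|\le CD^{1/4}.\tag{14}$$
Take $S=\hat K$ and $T=K_\tau$. ∎

### D.3 Proof of Corollary 3

Let there be $\kappa$ modes, with masses $\varpi_y\ge1/k$ and posterior probabilities $r_y(x)=\Pr(Y=y\mid X=x)$. Put $U=\sum_yr_y(1-r_y)$. Then $U\le1$ and $U\le2(1-\max_yr_y)$, so $\mathbb EU\le2\omega$.

Differentiation gives $\nabla r_y(X)=-\operatorname{Cov}(\mathbf 1\{Y=y\},\nabla V_Z\mid X)$. By Cauchy–Schwarz and (3),
$$\sum_y\mathcal E(r_y)\le\mathbb E\big[U|\nabla V_Z|^2\big]\le\sqrt{6\omega}\,Ld.\tag{15}$$

For two independent labelled samples, let $\Pi=\mathbf 1\{Y=Y'\}/\varpi_Y$. Then $\mathbb E\Pi^2=\kappa$ and $\mathbb EK_\tau^2=\Theta(2\tau)$. Moreover,
$$\mathbb E[K_\tau\Pi]=\sum_y\frac{\langle r_y,P_or_y\rangle}{\varpi_y}\ge\sum_y\frac{\|r_y\|^2-\tau\mathcal E(r_y)}{\varpi_y}\ge\kappa-k\big(2\omega+\sqrt{6\omega}\,\tau Ld\big).$$
The last step uses $\|r_y\|^2=\varpi_y-\mathbb E[r_y(1-r_y)]$.

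Functions with mean zero in every mode satisfy $\|\phi\|^2\le\theta\mathcal E(\phi)$, so $\mu_{\kappa+1}\ge1/\theta$. Thus $\Theta(2\tau)\le\kappa+2ke^{-\tau/\theta}$. Altogether,
$$\mathbb E(K_\tau-\Pi)^2\le9\Delta' .$$

Since $\Pi$ is either $0$ or at least $1$, an error of the rule forces $|\hat K-\Pi|\ge1/2$. Markov's inequality proves the first claim.

For the second claim, $\mathbb E[\Pi\log\Pi]=H(Y)$, so (14) gives $|I(X_0;X_\tau)-H(Y)|\le C\Delta'^{1/4}$. Fano's inequality gives $H(Y\mid X)\le2\sqrt\omega+\omega\log k\le C\Delta'$. ∎

### D.4 Proof of Corollary 4

We may assume $\epsilon<1/2$. Let $D^2=4R^2/\epsilon$ and $g(x)=e^{-|x|^2/(2D^2)}$, and set $\tilde f\propto gf$. Every component has $\int gf_i\ge1-\epsilon/8$. Hence the labelled laws of $f$ and $\tilde f$ are within total variation $\epsilon/8$, and their density ratio $\tilde f/f$ is at most $2$.

The weights of $\tilde f$ are at least $1/(2k)$, and its Bayes error is at most twice that of $f$. The field $s(x)-x/D^2$ is a score oracle for $\tilde f$ with at most twice the squared error. Rejection sampling produces samples of $\tilde f$ at constant overhead.

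After dividing coordinates by $D$, the density $\tilde f$ belongs to $\mathcal M(d,2k,LD^2+1,2)$. Apply Corollary 3 with $Y=Z$ and $\theta=1$. Choose the accuracy parameter, then $\tau$, then the permitted Bayes error, so that the error probability is at most $\epsilon/2$. All these choices are polynomial. Drawing the two tested points from $f$ instead of $\tilde f$ adds at most $\epsilon/4$. ∎

## Appendix E: Proof of Theorem 2

### E.1 Samples alone

**Construction.** Let $m=\lfloor d^{1/8}\rfloor$ and choose $m^7$ disjoint blocks of $m$ coordinates. Let $\gamma$ be the density of $\mathcal N(0,I/2)$, which has $\mu_2=2$.

Fix a smooth even function $\chi:\mathbb R\to[0,1]$ that vanishes on $[-1/16,1/16]$ and equals $1$ outside $[-1/8,1/8]$. For $u\in\mathbb R^m$, set
$$\phi(u)=c_0m^{-3}\prod_j\chi(mu_j).$$
Then $|\phi|$, $|\nabla\phi|$ and $\|\nabla^2\phi\|_{\rm op}$ are at most $Cc_0$. Under the marginal of $\gamma$ on a block, $\phi=c_0m^{-3}$ with probability at least $3/4$.

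For each block $b$, draw an independent uniformly random function $\xi_b:\{\pm1\}^{m-2}\to\{\pm1\}$. With $\sigma_j=\operatorname{sign}u_j$, define
$$g_b(u)=\sigma_1\sigma_2\,\xi_b(\sigma_2\sigma_3,\dots,\sigma_2\sigma_m)\,\phi(u).$$
This function is smooth, even in $u$, and odd in $u_1$. Put
$$f_\pm(x)=\gamma(x)\prod_b\big(1\pm g_b(x^{(b)})\big),\qquad f=\tfrac12(f_++f_-).$$
Both $f_\pm$ are even probability densities. For small $c_0$, the Hessians of their potentials lie between $I$ and $3I$.

**The barrier.** The Bayes error is at most
$$\omega:=\int\sqrt{f_+f_-}=\big(\mathbb E_\gamma\sqrt{1-\phi^2}\big)^{m^7}\le e^{-cm}.$$
The posterior $r_+=f_+/(2f)$ is even and has variance at least $1/4-\omega$. By (15), its energy is at most $Cd\sqrt\omega$. Hence there is a nonconstant even eigenfunction with eigenvalue at most $e^{-c'm}$. Lemma 1 gives $\mu_3\ge1$, so this eigenfunction is $\psi_2$. Evenness gives $\int x\psi_2f=0$.

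**Indistinguishability.** Consider $n$ points such that no two give the same argument to any $\xi_b$. At such points, $\mathbb E_\xi\prod_af(x_a)=\prod_a\gamma(x_a)$, because all the random signs involved are independent. Under $\gamma^{\otimes n}$, this condition fails with probability at most $m^7n^22^{2-m}$. That number therefore bounds the total variation distance between the two experiments. It tends to zero for $n\le2^{m/3}$. ∎

### E.2 Score alone

We first record two facts about an equal-weight mixture of unit Gaussians. Write a sample as $X=\mathbf c+G$, with $\mathbf c$ a random center and $G$ standard Gaussian. Let $A=C_1\sqrt d$ for a large constant $C_1$.

**A local oracle.** Define
$$s(x)=\mathbb E\big[\mathbf c-x\ \big|\ X=x,\ |\mathbf c-x|\le A/4\big],$$
with $s(x)=0$ if no center is that close. The true score is $\mathbb E[\mathbf c-x\mid X=x]$. Hence
$$|s-\nabla\log f|(X)\le2\,\mathbb E\big[|G|\mathbf 1\{|G|>A/4\}\mid X\big],$$
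and $\varepsilon_{\rm sc}^2\le e^{-d}$ by the Gaussian tail bound.

**A small gap.** Suppose the centers split into two sets of equal weight at distance at least $A/2$. Let $\operatorname{dist}(x)$ be the distance to the first set, and clip $3-8\operatorname{dist}(x)/A$ to $[0,1]$. When $|G|<A/8$, this function is locally constant at $X$ and indicates the set containing $\mathbf c$. Its variance is at least $1/5$ and its energy is at most $64A^{-2}\Pr(|G|\ge A/8)$. So $\mu_2\le e^{-d}$.

Now compare $\mathcal N(0,I)$ with $\frac12\mathcal N(0,I)+\frac12\mathcal N(Au,I)$, where $u$ is uniform on $\{0,1\}^d\setminus\{0\}$. Their local oracles agree outside the ball of radius $A/4$ around $Au$. These balls are disjoint for different $u$. Thus $q$ queries detect a difference with probability at most $q/(2^d-1)$. ∎

### E.3 Many components

**Construction.** Put $S=\lceil C_1d\rceil$. Let $b$ be the largest integer with $4S2^b\le k$. The range of $k$ ensures that $b\le d/2$ and that $b$ exceeds any prescribed constant. Let $\mathcal U=\{0,1\}^b$ and $H=2^b$. Draw two permutations $\sigma_1,\sigma_2$ of $\mathcal U$ in one of two ways.

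- **Case I:** they are independent and uniform.
- **Case II:** a uniform bisection of $\mathcal U$ is drawn, and they are independent and uniform among permutations preserving both halves.

For each $u\in\mathcal U$ and $i\in\{1,2\}$, take the polygonal path
$$A(u,u)\ \to\ A(u,\sigma_iu)\ \to\ A(\sigma_iu,\sigma_iu)$$
in $\mathbb R^{2b}\subseteq\mathbb R^d$. Divide each leg into $S$ equal steps, each of length at most $1$. Use the $2S$ subdivision points other than the last as centers, counted with multiplicity. Let $f$ be the equal-weight mixture of unit Gaussians at these $k_0=4SH\le k$ centers, equipped with the local oracle.

**Case II has a small gap.** Every center divided by $A$ has one $b$-dimensional block equal to a vertex of its half. Both of its blocks lie on segments joining vertices of that half.

A vertex $u$ is at distance at least $1/2$ from any segment joining two other vertices. To see this, write a point of the segment as $(1-t)u'+tu''$ with $t\le1/2$, and inspect a coordinate where $u\ne u'$. Hence centers from different halves are at distance at least $A/2$, and $\mu_2\le e^{-d}$.

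**Case I has a large gap.** By Friedman's theorem [22], the $4$-regular graph defined by two independent uniform permutations has second adjacency eigenvalue at most $2\sqrt3+0.1$, with probability tending to one as $H\to\infty$. On this event, every function $F$ on $\mathcal U$ satisfies
$$\operatorname{Var}_{\mathcal U}F\le\frac CH\sum_{u,i}\big(F(\sigma_iu)-F(u)\big)^2.\tag{16}$$

Given $\phi$, let $\bar\phi(\mathbf c)=\mathbb E\phi(\mathbf c+G)$ and $e(\mathbf c)=\mathbb E|\nabla\phi(\mathbf c+G)|^2$. Unit Gaussians at consecutive points $\mathbf c,\mathbf c'$ have $\chi^2$-divergence at most $2$. Cauchy–Schwarz and the Gaussian Poincaré inequality give
$$(\bar\phi(\mathbf c')-\bar\phi(\mathbf c))^2\le2e(\mathbf c).$$
So the squared change of $\bar\phi$ from the start of a path to any of its subdivision points is at most $4S\sum e(\mathbf c)$, summed over that path's centers. Over all paths, $\sum e(\mathbf c)=k_0\mathcal E(\phi)$.

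Apply (16) to $F(u)=\bar\phi(A(u,u))$. This gives $\operatorname{Var}_{\mathcal U}F\le CS^2\mathcal E(\phi)$. The mean squared difference between $\bar\phi$ at a center and at the start of its path is at most $8S^2\mathcal E(\phi)$. Adding the within-component variance from (2), we get $\operatorname{Var}_f\phi\le CS^2\mathcal E(\phi)$. Thus $\mu_2\ge c/d^2$.

**Indistinguishability.** A sample can be generated with one evaluation of a permutation. An oracle call at $x$ can be answered with eight evaluations of $\sigma_1^{\pm1}$ and $\sigma_2^{\pm1}$. Indeed, round the two blocks of $x/A$ to vertices. Every center within $A/4$ of $x$ lies on a path incident to one of these two vertices.

Consider an algorithm that makes $q\le H/4$ such evaluations and never asks one whose answer it already knows. Call a vertex *seen* if it has been an argument or an answer. In either case, condition on the past and, in Case II, on the bisection. The next answer is uniform on a set of at least $H/2-q$ vertices, so it is a seen vertex with probability at most $8q/H$.

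Given only the transcript, an unseen answer is uniform among the unseen vertices, by symmetry. Both transcripts are therefore within total variation $8q^2/H$ of the same process, in which every answer is a uniform unseen vertex. Distinguishing the cases requires $q\ge c\sqrt H\ge c'\sqrt{k/d}$. ∎
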